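# Linear Programming with Inexact Data is Hard on Average, Unless Hypergraph Planted Clique is Easy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of verifying that all linear programming problems whose data lie within $\varepsilon$ of a random problem have optimal solutions. For Gaussian problems with $n$ variables and $n-d$ equations, $\log^2 n\le d\le n/2$, the property holds up to $\varepsilon\approx dn^{-3/2}$, and we verify it in polynomial time up to $d^{-1/4}$ times this value (logarithmic factors omitted). Under the hypergraph planted clique conjecture, a polynomial loss is unavoidable for $d=\lfloor n^\gamma\rfloor$ with rational $0<\gamma<1$, and the exponent $1/4$ is optimal for $\gamma\le 1/2$. For random $\pm1$ problems with an odd number $k\ge3$ of nonzeros per column, in a range of dimensions, we find a sharp transition at relative error $1/k$, from polynomial-time verification to hardness for sum-of-squares proofs.

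**Keywords**

Linear programming, inexact data, strong solvability, average-case complexity

## 1 Introduction

A linear programming (LP) problem with inexact data is the family of all problems

$$\min\{c^Tx;\ Ax=b,\ x\ge0\} \tag{1.1}$$

with

$$|A-A_c|\le\Delta,\qquad |b-b_c|\le\delta,\qquad \underline c\le c\le\overline c. \tag{1.2}$$

Here $A$ is $m\times n$, and absolute values and inequalities are taken entrywise. We call the family *solvable* if every member has an optimal solution.

Rohn characterized solvability by one LP problem and $2^m$ linear systems [14], and proved that deciding it is NP-hard [15]. The latter paper ends with two observations. By rescaling, the hardness is independent of the size of the radii. And a worst-case theorem leaves open what happens for the problems one usually meets. These observations lead to our question: *for a typical problem, how much uncertainty can be efficiently verified to be harmless?*

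By a *test* we mean an algorithm, possibly randomized, that never accepts an unsolvable family. Every computable sufficient condition for solvability, such as that of Hladík [8], is a test. We examine two random models. In both, $e=(1,\dots,1)^T$, $0<\varepsilon<1$, $\underline c=(1-\varepsilon)e$ and $\overline c=(1+\varepsilon)e$.

In the *Gaussian family* $\mathcal G(\varepsilon)$, the matrix $A_c$ has independent $N(0,1)$ entries, $b_c=A_ce$, and all entries of $\Delta$ and $\delta$ equal $\varepsilon$. Its centre is one of Todd's models of a random LP problem [18]. We put

$$d=n-m,\qquad \varepsilon_0=d\,n^{-3/2},$$

and assume $\log^2n\le d\le n/2$. Up to logarithmic factors, we prove the following.

- The family is solvable with high probability for $\varepsilon$ up to $\varepsilon_0$, and no further. A polynomial-time test reaches $\varepsilon_0d^{-1/4}$. For $d^{-1/4}\le\rho\le1$, the radius $\rho\varepsilon_0$ is reached in time exponential in $\rho^4d$ (Theorem 1).
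- Let $d=\lfloor n^\gamma\rfloor$ with rational $0<\gamma<1$, and assume the hypergraph planted clique conjecture. Then no polynomial-time test exceeds $\varepsilon_0\min\{d,n/d\}^{-1/4}$ by a power of $n$ (Theorem 2). For $\gamma\le1/2$, our test therefore has the best exponent among *all* polynomial-time sufficient conditions.
- For all $d$ in our range, including $n=2m$, the quantity $\rho^4d$ is matched by a lower bound against low-degree polynomials for a detection problem that every test must solve (Theorem 3). This is evidence of hardness, not a bound for all algorithms.

In the *sparse family* $\mathcal S_k(\varepsilon)$, the columns of $A_c$ and the vector $b_c$ are independent and uniformly distributed over the vectors with exactly $k$ nonzero entries, each $\pm1$. The errors are relative: $\Delta=\varepsilon|A_c|$ and $\delta=\varepsilon|b_c|$. Let $k\ge3$ be odd and $m\log m\ll n\le m^{3/2-\eta}$. The family is then solvable with high probability for every fixed $\varepsilon<1$. For $\varepsilon<1/k$ an eigenvalue computation proves this, while for $\varepsilon>1/k$ sum-of-squares proofs need degree $m^\eta$ (Theorem 4).

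We know of no earlier average-case lower bound for solvability. Probabilistic analyses of LP condition numbers (see [2]) estimate the distance to ill-posedness, but not the cost of certifying it. The closest work concerns certifying the restricted isometry property: Koiran and Zouzias [10], Wang, Berthet and Plan [20], and Ding, Kunisky, Wein and Bandeira [6]. Theorem 1 uses the enumeration of small submatrices found in [10] and the block decomposition of [5]. Theorem 3 follows the method of [3, 6]. The device of attaching an independent spectrum to a planted subspace is due to Bandeira, Kunisky and Wein [3]. The new step in Theorem 2 is to hide a clique among the *smallest* singular directions of $A_c$, where inversion magnifies it into a proof of infeasibility. Theorem 4 carries a refutation method of Allen, O'Donnell and Witmer [1] over to real unknowns, and its lower bound rests on [11].

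## 2 Main results

We write "w.h.p." for "with probability tending to 1", and $f\lesssim g$ for $f\le Cg$ with $C$ independent of the dimensions. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $1_S$ the indicator vector of a set $S$.

By [15, Eq. (2.3)], some problem (1.1), (1.2) is infeasible if and only if there is a vector $y$ with

$$A_c^Ty+\Delta^T|y|\ge0,\qquad b_c^Ty-\delta^T|y|<0. \tag{2.1}$$

We call such a $y$ a *witness*. As $\underline c\ge0$, our families are solvable exactly when they have no witness. For $\mathcal G(\varepsilon)$, with $s=A_c^Ty$, condition (2.1) reads

$$s\ge-\varepsilon\|y\|_1e,\qquad e^Ts<\varepsilon\|y\|_1. \tag{2.2}$$

An algorithm receives $\varepsilon$ and the Gaussian entries rounded to $n$ binary places, but we write the proofs for unrounded data. The matrices inverted or orthogonalized below have w.h.p. polynomially bounded condition numbers, so all computations can be done in polynomial time with error $2^{-2n}$. This changes the law of the rounded output by $o(1)$ in total variation. The rounding itself is absorbed by the constants, since all our thresholds for $\varepsilon$ exceed $n^{-2}$.

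**Theorem 1** *There are constants $c_0,c_1,C_1>0$ such that the following holds for $\log^2n\le d\le n/2$.*

*(a) For each integer $1\le\ell\le c_0d/\log n$ there is a deterministic test, running in time $n^{O(\ell)}$, which w.h.p. accepts $\mathcal G(\varepsilon)$ whenever*

$$\varepsilon\le c_1\,\varepsilon_0\left(\frac{\ell}{d\log n}\right)^{1/4}.$$

*(b) The family $\mathcal G(\varepsilon)$ is w.h.p. solvable if $\varepsilon\le\varepsilon_0/(C_1\sqrt{\log n})$, and w.h.p. unsolvable if $\varepsilon\ge C_1\varepsilon_0\sqrt{\log n}$.*

*Proof.* 0) Write $A$ for $A_c$, and let $\sigma_1\le\dots\le\sigma_m$ be its singular values. W.h.p.

$$\sigma_1\gtrsim d/\sqrt n,\qquad \sigma_d\lesssim d/\sqrt n,\qquad \operatorname{tr}(AA^T)^{-1}\le2m/d. \tag{2.3}$$

The first bound follows from the theorem of Rudelson and Vershynin [16]:

$$\Pr\{\sigma_1\le t(\sqrt n-\sqrt{m-1})\}\le(Ct)^{d+1}+\exp(-n/C).$$

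For the second, append $d$ Gaussian rows to $A$. Then $\sigma_d$ is at most the $2d$-th smallest singular value of the resulting square matrix. By Szarek [17], the $j$-th smallest singular value of a Gaussian $n\times n$ matrix is w.h.p. $\lesssim j/\sqrt n$ when $j\to\infty$. The third bound follows by a union bound, because each diagonal entry of $(AA^T)^{-1}$ is distributed as $1/\chi^2_{d+1}$.

Next let $B$ be a fixed symmetric $n\times n$ matrix of trace zero, and let $x$ be uniform on the unit sphere. For $1\le t\le n/16$,

$$|x^TBx|\lesssim\frac{\|B\|_F\sqrt t+\|B\|t}{n}\quad\text{with probability at least }1-3\exp(-t). \tag{2.4}$$

Indeed, write $x=g/\|g\|$ with $g$ Gaussian, apply Bernstein's inequality to $g^TBg$ in an eigenbasis of $B$, and use $\Pr\{\|g\|^2<n/2\}\le\exp(-n/16)$.

In particular, let $\Pi$ be the orthogonal projector onto a uniformly random subspace of dimension $d$. For fixed vectors $x,w$, polarization and (2.4) give

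$$\left|x^T\left(\Pi-\tfrac dnI\right)w\right|\lesssim\|x\|\,\|w\|\,\frac{\sqrt{d\log n}}n\quad\text{with probability at least }1-6n^{-2}. \tag{2.5}$$

1) We describe the test. For $A$ of rank $m$, put

$$\Pi=I-A^T(AA^T)^{-1}A,\qquad M=A^T(AA^T)^{-2}A,$$

$$Y=\frac nd\,\Pi-I,\qquad Z=M-\frac{\operatorname{tr}M}d\,\Pi.$$

For symmetric $B$, let $\|B\|_{(\ell)}$ be the largest norm of a principal submatrix of order $2\ell$. The test accepts if

$$\|Y\|_{(\ell)}\le\tfrac12,\qquad 36\,mn^2\varepsilon^2\|Z\|_{(\ell)}<\ell. \tag{2.6}$$

This takes $n^{O(\ell)}$ definiteness checks of rational matrices.

Suppose that (2.6) holds and that $y$ is a witness. Then $y\ne0$. By (2.2), the vector $s=A^Ty$, with negative part $s^-$, satisfies

$$\|s\|_1=e^Ts+2e^Ts^-\le3n\varepsilon\|y\|_1\le3n\sqrt m\,\varepsilon\|y\|.$$

Write $s=s^0+s^1+\cdots$, where $s^0$ retains the $\ell$ entries of largest modulus, $s^1$ the next $\ell$, and so on. Since $\|s^j\|\le\|s^{j-1}\|_1/\sqrt\ell$, we have

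$$\sum_{j\ge1}\|s^j\|\le h:=\|s\|_1/\sqrt\ell.$$

From $\Pi s=0$ we get $Ys=-s$. Hence

$$\|s^0\|^2=-(s^0)^TYs\le\tfrac12\|s^0\|(\|s^0\|+h),$$

so $\|s^0\|\le h$. Using $\Pi s=0$ once more, we obtain

$$\|y\|^2=s^TMs=s^TZs\le4h^2\|Z\|_{(\ell)}\le\frac{36\,mn^2\varepsilon^2\|Z\|_{(\ell)}}\ell\,\|y\|^2<\|y\|^2.$$

This contradiction shows that (2.6) implies solvability.

2) We show that (2.6) holds w.h.p. Both $Y$ and $Z$ have trace zero, and their laws are invariant under orthogonal conjugation. Condition on singular values satisfying (2.3). Since $\|M\|_F^2\le\|M\|\operatorname{tr}M$,

$$\|Y\|\le n/d,\qquad\|Y\|_F\le n/\sqrt d,\qquad\|Z\|\lesssim n/d^2,\qquad\|Z\|_F\lesssim n/d^{3/2}.$$

Choose a $\frac14$-net of the unit sphere in each coordinate subspace of dimension $2\ell$, with at most $(9n)^{2\ell}$ points altogether. Then $\|B\|_{(\ell)}$ is at most twice the maximum of $|x^TBx|$ over these points. Apply (2.4) with $t=5\ell\log n\le5c_0d$. By a union bound, w.h.p.

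$$\|Y\|_{(\ell)}\lesssim\sqrt{\ell\log n/d},\qquad\|Z\|_{(\ell)}\lesssim d^{-3/2}\sqrt{\ell\log n}.$$

For small $c_0$ and $c_1$ these bounds give (2.6). This proves (a).

3) The first half of (b) is (a) with the largest admissible $\ell$. For the second half, let $y,v$ be unit singular vectors with $A^Ty=\sigma_1v$, signed so that $e^Tv\le0$. Up to sign, each is uniform on its sphere. Hence w.h.p. $\|y\|_1\ge\sqrt m/2$ and $\|v\|_\infty\le2\sqrt{\log n/n}$. By (2.3), condition (2.2) holds once $\varepsilon\ge C_1\varepsilon_0\sqrt{\log n}$. ∎

Our lower bound uses the hypergraph planted clique conjecture (see [4, 13]) in the following form.

**Hypothesis $H_q$.** Let $0<\theta<1/2$ be fixed. Form a hypergraph on $\nu$ vertices by making each $q$-element set an edge independently with probability $1/2$. No randomized polynomial-time algorithm decides, with error probability tending to zero, whether all $q$-element subsets of a random set of $\lfloor\nu^{1/2-\theta}\rfloor$ vertices have been added as edges.

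**Theorem 2** *Fix rationals $0<\gamma<1$ and $0<\eta<1/2$. Let $d=\lfloor n^\gamma\rfloor$ and*

$$\varepsilon=\varepsilon_0\,\min\{d,n/d\}^{-1/4}\,n^\eta.$$

*If a polynomial-time test accepts $\mathcal G(\varepsilon)$ w.h.p., then $H_q$ fails for some $q\ge3$. If $\gamma\le1/2$, then $H_3$ fails.*

For small $\eta$, the family in this theorem is w.h.p. solvable by Theorem 1(b). It even remains so when all radii are multiplied by a small power of $n$.

*Proof.* 1) We first build an LP problem from an orthonormal basis $V=(v_1,\dots,v_n)$ of $\mathbb R^n$. Independently of everything else, sample the singular values $\sigma_1\le\dots\le\sigma_m$ of a Gaussian $m\times n$ matrix and a uniformly random orthonormal basis $u_1,\dots,u_m$ of $\mathbb R^m$. Put

$$A_c=\sum_{i=1}^m\sigma_iu_iv_i^T,$$

and define the remaining data as in $\mathcal G(\varepsilon)$. Call this family $\mathcal F(V)$. If $V$ is uniformly distributed, then $\mathcal F(V)$ has the law of $\mathcal G(\varepsilon)$, by orthogonal invariance.

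Now let $V$ have any law. Suppose that a vector $s$, chosen without reference to the $\sigma_i$ and $u_i$, satisfies

$$s\perp v_{m+1},\dots,v_n,\qquad s\ge-e,\qquad e^Ts\le0. \tag{2.7}$$

The vector $y=\sum_{i\le m}(v_i^Ts/\sigma_i)u_i$ solves $A_c^Ty=s$ and has length

$$L=\Big(\sum_{i\le m}(v_i^Ts)^2/\sigma_i^2\Big)^{1/2}.$$

Its direction is uniform, so w.h.p. $\|y\|_1\ge L\sqrt m/2\ge L\sqrt n/3$. By (2.2), $\mathcal F(V)$ is therefore w.h.p. unsolvable provided that

$$\varepsilon L\sqrt n\ge3. \tag{2.8}$$

2) We choose integers $p,p'$ and put $q=p+p'$. Given a $q$-uniform hypergraph on $\nu$ vertices, let $N=\lfloor\nu/q\rfloor$.

If $\gamma\le1/2$, take $p=1$, $p'=2$ and $n=\lceil N^{1/\gamma}\rceil$, so that $d=N$. If $\gamma>1/2$, take $p'\ge1/\eta$ so large that $p=\lfloor\gamma p'\rfloor\ge p'/2$, and let $n=N^{p'}$. In both cases

$$r:=N^p\le d,\qquad N^{p'}\le\min\{d^2,n\},\qquad N^q\ge d\min\{d^2,n\}\,n^{-\eta}. \tag{2.9}$$

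We shall refute $H_q$ with $\theta=\eta/4$.

3) Fix $q$ disjoint classes of $N$ vertices. We form an $r\times n$ matrix $G$. Its rows are indexed by the sets containing one vertex from each of the first $p$ classes. Its first $N^{p'}$ columns are indexed in the same way by the other $p'$ classes. Let $g_{ij}$ be independent $N(0,1)$ variables. In the indexed columns put

$$G_{ij}=\begin{cases}|g_{ij}|&\text{if }i\cup j\text{ is an edge},\\-|g_{ij}|&\text{otherwise},\end{cases}$$

and in the remaining columns put $G_{ij}=g_{ij}$.

Apply the Gram–Schmidt process to $d$ fresh Gaussian vectors, then the rows of $G$, then $m-r$ more fresh Gaussian vectors. Name the results, in this order,

$$v_{m+1},\dots,v_n,\quad v_1,\dots,v_r,\quad v_{r+1},\dots,v_m.$$

Thus $G$ is attached to the $r$ smallest singular values. Run the test on $\mathcal F(V)$.

If no clique was planted, $G$ is a standard Gaussian matrix. Then $V$ is uniform, and the test accepts w.h.p. It remains to prove that $\mathcal F(V)$ is w.h.p. unsolvable if a clique was planted.

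4) Let $R$ and $S$ be the sets of row and column indices contained in the clique. W.h.p. each class contains at least a fraction $1/(2q)$ of the clique, and we condition on such a clique. It has at most $\sqrt N$ vertices for large $\nu$. By (2.9) and $N^q\le n^2$,

$$|S|\le d,\qquad|R||S|\le n,\qquad|R||S|\gtrsim N^{q(1/2-\theta)}\ge d\min\{d,n/d\}^{1/2}n^{-\eta}. \tag{2.10}$$

The entries of $G$ are independent, half-normal on $R\times S$ and standard normal elsewhere. Giving random signs to the entries on $R\times S$ turns $G$ into a Gaussian matrix, and w.h.p. changes it by $\lesssim\sqrt{|R||S|}$ in Frobenius norm. Hence w.h.p. $\|G\|\lesssim\sqrt n$, and the vector $x=G^T1_R$ satisfies

$$\|x\|\lesssim\sqrt{|R|n}.$$

Let $\Pi$ be the projector onto the span of $v_{m+1},\dots,v_n$. It is uniform and independent of $G$. Define

$$\beta=\frac n{\sqrt{|S|d}\,\log n},\qquad w=\beta1_S-\tfrac12e,\qquad s=w-\Pi w.$$

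Since $\|w\|\le n/(\sqrt d\log n)+\sqrt n$ and $d\le n^\gamma$, we have $\|w\|\sqrt{d\log n}/n\to0$. Apply (2.5) to the coordinate vectors and to $x$. W.h.p.

$$s=(1-d/n)w+\xi,\qquad\|\xi\|_\infty=o(1),\qquad|x^T\xi|=o(\|x\|). \tag{2.11}$$

It follows that $s\ge-e$. Since $\beta|S|\le n/\log n$, it also follows that $e^Ts=-n/2+o(n)<0$. Thus $s$ satisfies (2.7).

5) We estimate $L$. W.h.p. the sum of the entries of $G$ over $R\times S$ is at least $|R||S|/2$, and their sum over the rest of the rows in $R$ is at most $\sqrt{|R|n}\log n$. Therefore

$$x^Tw\ge\tfrac12\left(\beta-\tfrac12\right)|R||S|-\sqrt{|R|n}\,\log n.$$

We have $\beta\to\infty$ and $\beta|R||S|\ge\sqrt{|R|n}\,\sqrt{n/d}/\log n$. So the first term dominates both the second term and $\|x\|$, and (2.11) gives

$$x^Ts\gtrsim\beta|R||S|.$$

The vector $x$ lies in the span of $v_1,\dots,v_r,v_{m+1},\dots,v_n$, and $s$ is orthogonal to the last $d$ of these vectors. By the Cauchy–Schwarz inequality,

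$$\Big(\sum_{i\le r}(v_i^Ts)^2\Big)^{1/2}\ge\frac{x^Ts}{\|x\|}\gtrsim\beta|S|\sqrt{|R|/n}.$$

By (2.3), $\sigma_i\le\sigma_d\lesssim d/\sqrt n$ for $i\le r$. Hence $L\gtrsim\beta|S|\sqrt{|R|}/d$. Together with (2.10), this yields

$$\varepsilon L\sqrt n\gtrsim\frac{\varepsilon}{\varepsilon_0\log n}\left(\frac{|R||S|}d\right)^{1/2}\gtrsim\frac{n^{\eta/2}}{\log n}.$$

So (2.8) holds w.h.p., and the test then cannot accept. Reporting a clique exactly when the test does not accept refutes $H_q$. ∎

When $d$ is proportional to $n$, this reduction gives no gap. The next theorem covers the whole range of $d$, with a weaker kind of conclusion.

**Theorem 3** *Let $\log^2n\le d\le n/2$ and $\varepsilon=\rho\varepsilon_0$, where $\rho\to0$ and $\rho^4d\to\infty$. Let $\mathbb Q$ be the law of a standard Gaussian $d\times n$ matrix. There is a law $\mathbb P$ on $d\times n$ matrices with the following properties.*

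*(a) Any test that accepts $\mathcal G(\varepsilon)$ w.h.p. distinguishes $\mathbb P$ from $\mathbb Q$ w.h.p., in one call after randomized polynomial-time preprocessing.*

*(b) If $D=o(\rho^4d)$, then $|\mathbb E_{\mathbb P}f|\lesssim(\mathbb E_{\mathbb Q}f^2)^{1/2}$ for every polynomial $f$ of degree at most $D$.*

*Proof.* 0) Let $k=\lfloor\rho^2d/C\rfloor$ for a large constant $C$, and let $\tau=\sqrt{k/d}/\log n$. For a uniformly random $k$-element set $S$, define the unit vector

$$v=\frac{1_S-(k/n)e}{\sqrt{k(1-k/n)}}.$$

Let $\mathbb P$ be the law of $K=K_0(I-(1-\tau)vv^T)$, where $K_0$ has law $\mathbb Q$ and is independent of $S$.

1) Given a $d\times n$ matrix, orthonormalize its rows to obtain $v_{m+1},\dots,v_n$. Complete them to a basis $V$ uniformly at random, and run the test on $\mathcal F(V)$. Under $\mathbb Q$ the test accepts w.h.p.

Under $\mathbb P$, let $\Pi$ project onto the row space of $K_0$, and put

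$$w=v-\frac{\sqrt d}n\,e,\qquad z=w-\Pi w,\qquad s'=\tau z+(1-\tau)(v^Tz)v.$$

Then $Ks'=\tau K_0z=0$. By (2.5), w.h.p. $z=(1-d/n)w+\xi$, where $|x^T\xi|\lesssim\|x\|\sqrt{d\log n}/n$ for $x=v$, for $x=e$, and for all coordinate vectors $x$. As $v\perp e$,

$$s'=\left(1-\tfrac dn+o(1)\right)v-\tau\left(1-\tfrac dn\right)\frac{\sqrt d}n\,e+\tau\xi.$$

The entries of $v$ are at least $-(1+o(1))\sqrt k/n$, and those of the last two terms are $o(\sqrt k/n)$. Moreover, $\|s'\|\ge v^Ts'=v^Tz\ge1/3$, and

$$e^Ts'\le\tau\left(-\tfrac12\sqrt d+O\big(\sqrt{d\log n/n}\big)\right)<0.$$

Hence $s=ns'/(2\sqrt k)$ satisfies (2.7), and $\|s\|\gtrsim n/\sqrt k$.

The coordinate vector of $s/\|s\|$ in the basis $v_1,\dots,v_m$ is uniform on the sphere. So $L^2/\|s\|^2$ has the law of a diagonal entry of $(AA^T)^{-1}$ for Gaussian $A$, namely $1/\chi^2_{d+1}$. Thus w.h.p.

$$\varepsilon L\sqrt n\gtrsim\rho\sqrt{d/k}\ge\sqrt C.$$

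For large $C$ this gives (2.8), so the test w.h.p. does not accept. This proves (a).

2) Given $v$, the rows of $K$ are independent with law $N(0,I-(1-\tau^2)vv^T)$. For such mixtures, Bandeira, Kunisky and Wein [3] showed that

$$\max_{\deg f\le D}\frac{(\mathbb E_{\mathbb P}f)^2}{\mathbb E_{\mathbb Q}f^2}=\sum_{0\le j\le D/2}\binom{d/2+j-1}{j}(1-\tau^2)^{2j}\,\mathbb E X^{2j}, \tag{2.12}$$

where $X=v^Tv'$ and $v'$ is an independent copy of $v$. In our case

$$X=\frac{|S\cap S'|-\mu}{k(1-k/n)},\qquad\mu=\frac{k^2}n.$$

Comparison with sampling with replacement [9] gives, for real $t$,

$$\log\mathbb E\exp\big(t(|S\cap S'|-\mu)\big)\le\mu(\exp(t)-1-t).$$

For $1\le j\le D/2$ take $\lambda=2\sqrt{jd}$. Since $D=o(k^2/d)$, we have $\lambda=o(k)$. Hence, uniformly in $j$,

$$\log\mathbb E\exp(\pm\lambda X)\le(1+o(1))\frac{\lambda^2}{2n}\le(1+o(1))j.$$

The inequality $X^{2j}\le(2j/\lambda)^{2j}\exp(\lambda|X|-2j)$ now yields

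$$\mathbb EX^{2j}\le2(j/d)^j\exp(-(1-o(1))j).$$

The binomial coefficient in (2.12) is at most $((d/2+j)/j)^j\exp(j)$, and $j=o(d)$. So the $j$-th term is at most $2(1/2+o(1))^j$, and the sum is bounded. ∎

We turn to the sparse model. By homogeneity, a witness exists exactly when the following polynomial system in $y,w$ has a solution:

$$w\ge0,\qquad w_i^2=y_i^2\quad(i=1,\dots,m),\qquad A_c^Ty+\Delta^Tw\ge0,\qquad\delta^Tw-b_c^Ty-1\ge0. \tag{2.13}$$

A *sum-of-squares refutation of degree $D$* writes $-1$ as a sum of terms of degree at most $D$. Each term is either a polynomial multiple of an equation, or a square times a (possibly empty) product of left-hand sides of inequalities.

**Theorem 4** *Fix an odd $k\ge3$, $0<\varepsilon<1$ and $\eta>0$. Let $m\to\infty$, $n/(m\log m)\to\infty$ and $n\le m^{3/2-\eta}$.*

*(a) The family $\mathcal S_k(\varepsilon)$ is w.h.p. solvable.*

*(b) If $\varepsilon<1/k$, a deterministic polynomial-time test accepts it w.h.p.*

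*(c) If $\varepsilon>1/k$, then w.h.p. every sum-of-squares refutation of (2.13) has degree at least $m^\eta$. If moreover $k=3$, any polynomial-time test accepting w.h.p. yields a polynomial-time algorithm that w.h.p. certifies unsatisfiability of a random 3-CNF formula with $m$ variables and $n+1$ clauses.*

That no such algorithm for 3-CNF formulas exists is a strengthening of Feige's hypothesis [7], which concerns a linear number of clauses.

*Proof.* 0) Write $A$ for $A_c$. Let $a_1,\dots,a_n$ be its columns, and put $a_0=-b_c$.

1) For $\|y\|_1=1$, put $\varphi_j(y)=-a_j^Ty-\varepsilon|a_j|^T|y|$. Given the support of $a_j$, we have $-a_j^Ty=|a_j|^T|y|$ with probability at least $2^{-k}$. So the positive part satisfies

$$\mathbb E\varphi_j(y)^+\ge2^{-k}(1-\varepsilon)k/m.$$

Let $\zeta_j$ be independent random signs. By symmetrization and the contraction principle [12],

$$\mathbb E\sup_y\Big|\sum_{j=1}^n\big(\varphi_j(y)^+-\mathbb E\varphi_j(y)^+\big)\Big|\le4\,\mathbb E\Big\|\sum_j\zeta_ja_j\Big\|_\infty+4\,\mathbb E\Big\|\sum_j\zeta_j|a_j|\Big\|_\infty.$$

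Bernstein's inequality bounds the right-hand side by $O(\sqrt{(n/m)\log m}+\log m)=o(n/m)$. By Markov's inequality, w.h.p. every such $y$ has $\varphi_j(y)>0$ for some $j$. Then there is no witness, which proves (a).

2) Let $\Lambda$ be the diagonal part of $AA^T$. The test accepts if

$$\lambda_{\min}(AA^T-\varepsilon k\Lambda)>\big\|A|A|^T\big\|. \tag{2.14}$$

Suppose $y$ is a witness. Put $s_j=a_j^Ty$ and $t_j=|a_j|^T|y|$. Then $s_j+\varepsilon t_j\ge0$, $t_j-s_j\ge0$ and $t_j^2\le k\sum_iA_{ij}^2y_i^2$. Consequently

$$0\le\sum_{j=1}^n(s_j+\varepsilon t_j)(t_j-s_j)\le(1-\varepsilon)\,y^TA|A|^T|y|-y^T(AA^T-\varepsilon k\Lambda)y.$$

Since $y\ne0$, this contradicts (2.14). So (2.14) implies solvability.

We have $\mathbb Ea_ja_j^T=(k/m)I$ and $\mathbb Ea_j|a_j|^T=0$. These random matrices have norm $k$, and their second-moment matrices have norm $O(1/m)$. The matrix Bernstein inequality [19] shows that w.h.p. $AA^T-(nk/m)I$ and $A|A|^T$ have norm $o(n/m)$. The same then holds for $\Lambda-(nk/m)I$. For $\varepsilon k<1$ this gives (2.14), which proves (b).

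3) Let $\varepsilon k>1$, and consider the Boolean system

$$x\in\{-1,1\}^m,\qquad a_j^Tx\ge-1\quad(j=0,\dots,n). \tag{2.15}$$

The substitution

$$y=\frac x{\varepsilon k-1},\qquad w=\frac e{\varepsilon k-1}$$

takes solutions of (2.15) to solutions of (2.13). Hence acceptance by any test proves that (2.15) has no solution. For $k=3$, (2.15) is exactly a random 3-CNF formula. This proves the second assertion of (c).

After the substitution, each inequality of (2.13) depends on at most $k$ Boolean variables and holds whenever the corresponding constraint of (2.15) does. Modulo that constraint and the equations $x_i^2=1$, its left-hand side is thus the square of a polynomial of degree at most $k$. A refutation of (2.13) of degree $D$ therefore gives one of (2.15) of degree $O(kD)$.

Kothari, Mori, O'Donnell and Witmer [11] proved the following. If the satisfying assignments of a fixed Boolean predicate support a pairwise uniform distribution, then refuting $n$ randomly placed and signed copies of it on $m$ variables requires w.h.p. degree $m^3/n^2$, up to logarithmic factors.

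Our predicate is $z_1+\dots+z_k\ge-1$. Take $z=e$ with probability $1/(k+1)$, and otherwise take a uniformly random sign vector with sum $-1$. This distribution is exchangeable, and the sum has mean $0$ and second moment $k$. It is therefore pairwise uniform. Since $m^3/n^2\ge m^{2\eta}$, the first assertion of (c) follows. ∎

## 3 Concluding remarks

The rescaling argument of [15] shrinks the data together with their radii. When the law of the data is held fixed, the amount of uncertainty governs the cost of verification, in the senses made precise above. For Gaussian $m\times2m$ problems, and up to logarithmic factors, errors of size $m^{-1/2}$ are harmless and errors of size $m^{-3/4}$ can be verified to be harmless in polynomial time. In between, the exponent of the running time of our test is $\varepsilon^4m^3$.

Conditions (2.6) and (2.14) can also be applied to nonrandom families with $\underline c\ge0$. For (2.6), one needs $A_c$ of full row rank and a positive solution of $A_cx=b_c$. One scales the columns so that this solution becomes $e$, and takes for $\varepsilon$ the largest resulting radius. Condition (2.14) applies to any matrix with at most $k$ nonzeros per column and relative errors at most $\varepsilon<1$.

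The lower bounds have limits. Theorem 2 is conditional, and it matches Theorem 1 only for $\gamma\le1/2$. For $d$ proportional to $n$ we have only the low-degree evidence of Theorem 3. We do not know whether that case admits a reduction from a planted clique problem, or whether cliques in ordinary graphs would suffice in Theorem 2.
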